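\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\parbold}[1]{\vspace{.25em}\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tail}{\bar\Phi}

\title{Many Optional Scores: The Asymptotic Price of Hidden Access\\ in a Gaussian Admissions Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A college that promises not to penalize missing scores faces applicants who differ in how many scores they could obtain, and who submit only the good ones. Liu and Garg found that with one optional score and unobserved access, the promise is incompatible with using the score. They asked for policies that violate it as little as possible. We answer this question asymptotically in their Gaussian model, extended to $n$ equally precise optional scores. Each score is available independently, at a hidden access rate that ranges over a compact subinterval of $(0,1)$. For every $n$, we prove an explicit lower bound on the advantage in mean skill estimate that any policy of a given accuracy gives to applicants with high access. As $n$ grows, deterministic policies announced in advance attain the bound within a factor $1+o(1)$, at every accuracy level bounded away from the two extremes. The advantage and the estimation error can vanish together, but at any fixed accuracy better than test-blank the least advantage is of order $1/\sqrt{\log n}$. For a worst-case admissions objective we also find an exactly optimal rule for every $n$. It keeps the Bayesian weight on each score and counts only the part of the score above a bar.
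\end{abstract}

\section{Introduction}

\begin{quote}
[A]pplicants will not be penalized or put at a disadvantage if they choose not to submit SAT or ACT scores. (University of Southern California, as quoted by \citealp{dfk})
\end{quote}
The SAT is one optional item among many. An applicant may also send subject exams, repeated sittings, competition results and grades from outside courses. Some applicants have far more of these opportunities than others, and a college rarely knows how many an applicant had. Five strong results may be all that one student attempted, or the best five of another student's twenty.

\citet{liugarg} formalized the promise above for a single optional test. They found that a school can keep it while using the test if it knows who has access and randomizes. They also found that a school which does not know access must ignore the test, since a student with a poor score can pose as a student who had none. Their fairness notions demand exact equality, and they left open the design of policies that pursue the school's objective with the smallest fairness violation. This is the problem that a school faces if it cannot verify access and still intends to read what it is sent. We therefore ask: \textit{How much must a policy of a given accuracy reward access, and which policies reward it least?}

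We keep the Gaussian model of Liu and Garg and allow $n$ optional scores, each with independent noise of variance one. A student has access to each score independently with probability $p$. The school knows only that her \textit{access rate} $p$ lies in an interval $[p_-,p_+]\subset(0,1)$. She submits whichever scores maximize her expected skill estimate. The school requires its estimation error to have standard deviation at most $s$ at every access rate. Subject to this, it minimizes the \textit{gap}, which is the difference in mean estimate between the highest and lowest rates.

Our main result (Theorem~\ref{thm:main}) determines the least gap up to a factor $1+o(1)$ as $n\to\infty$. It covers every $s$ bounded away, in ratio, from the two ends of its range. The lower bound holds for every $n$ and every policy, including policies that randomize or ask for messages. The matching policies are deterministic and are announced in advance. In general the least gap is a one-dimensional integral, and when $ns^2\to\infty$ it simplifies to
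\begin{equation}\label{eq:intro}
(1+o(1))\,\Big(1-\frac{s}{s_{\mathrm{blank}}}\Big)\frac{\log(p_+/p_-)}{\sqrt{2\log(ns^2)}},
\end{equation}
where $s_{\mathrm{blank}}$ is the error of a school that ignores all optional scores.

Two effects produce this answer. The first is \textbf{imitation}. By discarding low scores, a student with many opportunities can look like a more skilled student with fewer, so a policy that responds to skill must also respond to access. The second is \textbf{separation in the tail}. Discarding scores does not create very high ones, and under Gaussian noise very high scores depend much more on skill than on access. A policy that looks further into the tail is fairer, but it rests on fewer scores. Formula \eqref{eq:intro} records the best balance between the two.

The consequences for policy are mixed. A school that knows nothing about individual access can make both its error and its unfairness tend to zero as $n$ grows, even in the sense of latent skill fairness, the strongest notion of Liu and Garg (Corollary~\ref{cor:fair}). However, a gap of $g$ at fixed accuracy takes $\exp(\Theta(1/g^2))$ optional scores. Hidden access also harms a school that has no concern for fairness. When access rates are spread over an interval, its least mean squared error is of order $1/\log n$, against $O(1/n)$ when they are observed (Theorem~\ref{thm:mse}). Finally, consider a school that wants to separate strong from weak students whatever their access. For any $n$, its best response to unequal access to a score is to raise the bar above which that score counts, leaving the weight on it unchanged (Theorem~\ref{thm:points}).

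Section~\ref{sec:model} sets up the model. Section~\ref{sec:anyn} gives the results that hold for every $n$, and Section~\ref{sec:manyn} determines the frontier for large $n$. Section~\ref{sec:disc} discusses limitations. The appendix contains all proofs.

\subsection*{Related work}

\parbold{Optional testing.} The model descends from \citet{glm}, who study whether to drop a test, through \citet{liugarg}. \citet{dfk} derive optimal policies for one optional score when the college faces social pressure. \citet{knrv} compare reporting the best score with reporting all scores when only some students can retake a binary test. \citet{lsz} study how retaking and aggregation rules interact with effort. We optimize over all policies that can be applied to selectively reported scores.

\parbold{Disclosure of evidence.} Uncertainty about whether a sender has evidence goes back to \citet{dye} and \citet{jungkwon}, and their disclosure threshold reappears at one end of our frontier. \citet{shin} treats many binary pieces of evidence. \citet{gr} and \citet{hkp} study rules that are optimal for the receiver, and \citet{klrzc} give algorithms for classification when features can be withheld. \citet{dos} and \citet{zcc} study senders who select a fixed number of observations from a larger sample. Closest to our setting is \citet{gao}, who characterizes equilibrium imitation by a sender holding a continuum of data of unknown size. The imitation effect above is the one she studies. With a continuum of data there is no sampling error, whereas our frontier arises from trading sampling error against imitation. We know of no earlier sharp bound on that tradeoff. \citet{fk} and \citet{ball} show how to adjust the weights on data that agents can distort at a cost. Our agents can only withhold data.

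\parbold{Statistical tools.} Our lower bound combines the idea of the van Trees inequality \citep{gilllevit} with the Margulis--Russo formula \citep{russo}. Censoring a score to balance variance against bias is familiar from robust estimation \citep{hampel}. The proof of Theorem~\ref{thm:points} follows the plan of the censored likelihood ratio test of \citet{huber}.

\section{Model}\label{sec:model}

\parbold{Students.} A student has latent skill $q\sim\mathcal N(\mu,\sigma^2)$ and required features $\theta=(\theta_k)_{k=1}^{K-1}$, where $K\ge2$. Each $\theta_k$ equals $q$ plus independent $\mathcal N(0,\sigma_k^2)$ noise. Given $\theta$, skill has distribution $\mathcal N(m,1/J)$, where
\[
J=\sigma^{-2}+\sum_{k<K}\sigma_k^{-2},\qquad m=\frac1J\Big(\mu\sigma^{-2}+\sum_{k<K}\theta_k\sigma_k^{-2}\Big).
\]
There are $n$ optional scores $t_i=q+\epsilon_i$, with $\epsilon_i\sim\mathcal N(0,1)$. The unit variance fixes the scale of skill. The student has access to score $i$ if $Z_i=1$, where $Z_i$ is Bernoulli with mean $p$. The variables $\epsilon_i$ and $Z_i$ are independent of each other and of $(q,\theta)$. Her access rate $p$ lies in $[p_-,p_+]$, where $0<p_-<p_+<1$. We write $\Lambda=\log(p_+/p_-)$.

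\parbold{School.} The school observes $\theta$, the submitted scores with their labels, and any message that it chooses to request. It observes neither $p$ nor the $Z_i$. A \textit{policy} maps these observations to a possibly random estimate $\tilde q$.

\parbold{Student decisions.} A student sees $\theta$ and all the scores to which she has access. She may also know $q$ and $p$. She chooses a subset of her scores and a message to maximize her expected estimate. We consider policies for which a measurable best response exists and the resulting estimate is square integrable at each $p$. All expectations refer to students who best respond, with ties broken in any way. For $n=1$, this is the setting of Liu and Garg in which access is unknown and reporting is optional.

\subsection*{What does it mean to penalize as little as possible?}

\begin{definition}
The \textbf{bias} and \textbf{noise} of a policy at access rate $p$ are
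\[
\beta(p)=\E_p[\tilde q-q],\qquad s(p)=\sqrt{\Var_p(\tilde q-q)}.
\]
Its \textbf{gap} is $\beta(p_+)-\beta(p_-)$.
\end{definition}

Extra scores can be withheld, so $\beta$ is nondecreasing. The gap is therefore the largest difference in mean estimate between two access rates. Skill has the same distribution at all rates, so none of this difference is due to skill.

\begin{definition}
The \textbf{frontier} $\Gamma_n(s)$ is the infimum of the gap over all policies with $s(p)\le s$ for every $p\in[p_-,p_+]$. It is $+\infty$ if there is no such policy.
\end{definition}

The test-blank estimate $\tilde q=m$ has gap zero and noise $s_{\mathrm{blank}}=J^{-1/2}$. The question is what happens for $s<J^{-1/2}$.

\subsection*{Discussion}

Applied to access rates, each of the three fairness notions of Liu and Garg forces a gap of zero. A lower bound on the gap thus measures a violation of all three. The strongest notion, \textit{latent skill fairness}, asks that the distribution of $\tilde q$ given $(q,\theta)$ not depend on access. We return to it in Corollary~\ref{cor:fair}.

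Our lower bounds use only the fact that students best respond. They therefore also cover every equilibrium of a Bayesian school that cannot commit. Our constructions assume that the school commits to its policy.

\section{When the number of optional scores is arbitrary}\label{sec:anyn}

Let $\varphi$ and $\tail$ be the standard normal density and upper tail probability. For a \textit{bar} $b\in\R$, put
\[
M(b)=\E(\epsilon_1-b)_+,\qquad W(b,p)=\Var_p\big(Z_1(\epsilon_1-b)_+\big),\qquad c(b,p)=b+pM(b).
\]

\subsection{Accuracy forces a reward for access}

\begin{thm}[Access--accuracy inequality]\label{thm:ineq}
For every $n$, every policy, every $p\in[p_-,p_+]$ and every $b\in\R$,
\begin{equation}\label{eq:ineq}
c(b,p)\,p\beta'(p)+s(p)\sqrt{J+nW(b,p)}\ \ge\ 1.
\end{equation}
\end{thm}

The proof splits the response of the estimate to skill into two parts. The first comes from the required features and from the excess of scores above the bar, and the noise bounds it. The second comes from the rest of each score. Since no accessible score can lower the estimate, the response to access bounds this part.

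We now choose the best bar. The function $c(\cdot,p)$ is increasing and has a unique zero $b_0(p)$, which is the disclosure threshold of \citet{dye} and \citet{jungkwon} for a standard normal variable. Define
\[
\nu(b,p)=\frac{\sqrt{J+nW(b,p)}}{J+np\tail(b)},\qquad s_{\min}=\big(J+np_-\tail(b_0(p_-))\big)^{-1/2}.
\]
For $s_{\min}<s<J^{-1/2}$ and $p\in[p_-,p_+]$, the equation $\nu(b,p)=s$ has a unique solution $b_s(p)>b_0(p)$ (Lemma~\ref{lem:calc}). Put
\begin{equation}\label{eq:G}
G_n(s)=\int_{p_-}^{p_+}\frac{nM(b_s(p))}{J+np\tail(b_s(p))}\,dp.
\end{equation}

\begin{cor}\label{cor:lower}
For every $n$, no policy has $s(p_-)<s_{\min}$. If $s_{\min}<s<J^{-1/2}$, then $\Gamma_n(s)\ge G_n(s)>0$.
\end{cor}

\subsection{An exactly optimal admissions rule}

The excess above a bar is also the exact solution of a related problem, even when the scores differ from each other. In this subsection only, score $i$ has noise variance $\tau_i^2$ and is accessible independently with probability $p_i\in[p_i^-,p_i^+]\subset(0,1)$. A policy outputs an admission probability, which students maximize.

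Fix skills $q_0<q_1$ and $\alpha\in(0,1)$. Call a policy \textit{valid} if it admits a student of any skill $q\le q_0$ with probability at most $\alpha$, whatever her access probabilities. Its \textit{guarantee} is the infimum of the admission probability over all skills $q\ge q_1$ and all access probabilities. These probabilities average over the student's features, scores and realized access.

\begin{thm}[Points above a bar]\label{thm:points}
For every $n$, the largest guarantee among valid policies is attained by admitting a student exactly when
\[
\sum_{k<K}\frac{\theta_k}{\sigma_k^2}+\sum_{i\ \mathrm{submitted}}\frac{(t_i-b_i)_+}{\tau_i^2}>B.
\]
The threshold $B$ makes the admission probability equal to $\alpha$ at skill $q_0$ and access $(p_i^+)_i$. The bar $b_i$ is the unique solution of
\begin{equation}\label{eq:bar}
\frac{\varphi(z_1)}{\varphi(z_0)}\Big(\frac1{p_i^+}-\tail(z_0)\Big)+\tail(z_1)=\frac1{p_i^-},\qquad z_j=\frac{b_i-q_j}{\tau_i}.
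\end{equation}
It increases with $p_i^+$ and decreases with $p_i^-$.
\end{thm}

Below the bar, a weak student with high access can imitate a strong student with low access by deleting scores at random, so the school gains nothing from reading those scores. The likelihood ratio test on what remains never punishes a submission, and is therefore optimal. Access enters the point total only through the bars. Every score keeps its Bayesian weight $\tau_i^{-2}$, however unequal access to it is.

\section{When there are many optional scores}\label{sec:manyn}

We return to the model of Section~\ref{sec:model}. Our main theorem shows that the bound of Corollary~\ref{cor:lower} is asymptotically exact.

\begin{thm}[The frontier]\label{thm:main}
Fix $0<p_-<p_+<1$ and $\delta\in(0,1)$. Let $J$ and $s$ depend on $n$ in any way such that
\[
J\ge\delta,\qquad (1+\delta)s_{\min}\le s\le(1-\delta)J^{-1/2}.
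\]
Then, as $n\to\infty$,
\[
\Gamma_n(s)=(1+o(1))\,G_n(s).
\]
This asymptotic value is attained by deterministic policies under which submitting another score, or a higher one, never lowers the estimate. If in addition $ns^2\to\infty$, then
\[
\Gamma_n(s)=(1+o(1))\,\frac{(1-s\sqrt J)\,\Lambda}{\sqrt{2\log(ns^2)}}.
\]
\end{thm}

The theorem allows $J$ to be of order $n$, so the required and optional features may carry comparable amounts of information. Since the policies are deterministic and monotone, full reporting is optimal for any student who prefers a higher estimate, whatever her attitude to risk.

\subsection{Policies that attain the frontier}

The main difficulty arises when $s$ is of order $n^{-1/2}$. The best bar $b_s(p)$ depends on the access rate, which the school does not know. Inferring the rate from the number of submitted scores invites withholding. Our policy instead treats the file as support for a \textit{claim} about both skill and access. Below, $\clip(v)$ is the point of $[m-n,m+n]$ nearest to $v\in[-\infty,\infty]$. It serves only to control rare events.

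\begin{definition}[Claim policy]
Given a bar function $b:[p_-,p_+]\to\R$, put
\[
h(p)=\int_{p_-}^{p}\frac{nM(b(r))}{J+nr\tail(b(r))}\,dr,\qquad L=\frac{2}{p_-\min h'}.
\]
A set $S$ of submitted scores \textbf{supports} the claim $(q',p')\in\R\times[p_-,p_+]$ if
\begin{align}
|S|&\ge np'-n^{2/3},\tag{count}\\
\#\{i\in S:t_i\ge q'+L\}&\ge np'\tail(L)-n^{2/3},\tag{tail}\\
J(m-q')+\sum_{i\in S}\big(t_i-q'-b(p')\big)_+&\ge np'M(b(p')).\tag{points}
\end{align}
The estimate is $\tilde q=\clip\big(\sup\{q'+h(p'):S\text{ supports }(q',p')\}\big)$, with $\sup\emptyset=-\infty$.
\end{definition}

Each check only becomes easier when a score is added or raised, so withholding never helps.

\begin{prop}\label{prop:claim}
Fix $p_-$, $p_+$ and $C_0$. Suppose that $1/C_0\le J\le C_0n$, and that $b$ is bounded by $C_0$ in absolute value and is $C_0$-Lipschitz. Then, uniformly in $p\in[p_-,p_+]$, the claim policy has
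\[
\beta(p)=h(p)+O(n^{-2/3}),\qquad s(p)=\nu(b(p),p)+O(n^{-2/3}).
\]
\end{prop}

The count check stops a student from overstating her access. The tail check stops her from gaining by understating it, since she would then have to claim more skill than her top scores support. Together they confine the relevant claims to within $O(n^{-1/3})$ of the truth. In that window, the reward $h$ makes her indifferent to the claimed rate to first order. The points check then sets the estimate with the bar that suits her true rate.

When $ns^2\to\infty$, a simpler policy is enough.

\begin{definition}[$k$th best policy]
Given an integer $k$ and an offset $a$, the estimate is $\tilde q=\clip(t_{(k)}-a)$. Here $t_{(k)}$ is the $k$th largest submitted score, or $-\infty$ if fewer than $k$ are submitted.
\end{definition}

\begin{prop}\label{prop:kth}
Let $k\to\infty$ and $k/n\to0$, with $J$ bounded away from zero. Put $\ell=\sqrt{2\log(n/k)}$, define $u(p)$ by $np\tail(u(p))=k$, and let $|a|\le2\ell$. Uniformly for $p$ in a compact subinterval of $(0,1)$, we have $u(p)\sim\ell$ and $pu'(p)\sim1/\ell$, and the $k$th best policy satisfies
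\[
\E_p\big(\tilde q-q-u(p)+a\big)^2=O\Big(\frac1{k\ell^2}\Big).
\]
\end{prop}

A weighted average of this estimate and the test-blank estimate, with $k$ close to $s^{-2}\log(ns^2)$, attains \eqref{eq:intro}.

\subsection{What the frontier implies}

First, the impossibility under hidden access disappears in the limit, though slowly.

\begin{cor}\label{cor:fair}
Fix $J$, $p_-$ and $p_+$.
\begin{enumerate}
\item[(a)] There are randomized policies with root mean squared error $O((\log n)^{-1/4})$ at every access rate that are nearly latent skill fair, in the following sense. For any two rates, the total variation distance between the distributions of $\tilde q$ given $(q,\theta)$, averaged over $(q,\theta)$, is $O((\log n)^{-1/4})$.
\item[(b)] Fix $0<s<J^{-1/2}$. As $g\to0$, the least $n$ with $\Gamma_n(s)\le g$ satisfies $\log n\sim(1-s\sqrt J)^2\Lambda^2/(2g^2)$.
\end{enumerate}
\end{cor}

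Second, the reward for access is itself an estimation error. Liu and Garg suggest that a school could estimate access from an applicant's context. To measure how good such an estimate has to be, we let the interval of possible rates shrink with $n$.

\begin{thm}[The value of knowing access]\label{thm:mse}
Fix $J$ and $\delta>0$. Let $[p_-,p_+]$ depend on $n$ within a fixed compact subinterval of $(0,1)$. Suppose that $p$ is drawn independently of skill and of all noise terms, and that $\log p$ has a density of at least $\delta/\Lambda$ throughout its range $[\log p_-,\log p_+]$. If $n\Lambda^2\to\infty$, then
\[
\inf_{\text{policies}}\E(\tilde q-q)^2=(1+o(1))\,\frac{\Var(\log p)}{2\log(n\Lambda^2)}.
\]
If the school instead observes $p$, but still not the $Z_i$, it can achieve mean squared error $O(1/n)$.
\end{thm}

Thus the usual $1/n$ rate requires knowing a student's access rate to within $O(n^{-1/2})$. When the uncertainty about access is fixed, $n$ optional scores are worth only $\Theta(\log n)$ required ones.

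Finally, the positive results depend on the light tails of the Gaussian distribution.

\begin{prop}\label{prop:heavy}
Suppose instead that the $\epsilon_i$ have a positive, continuously differentiable density $f$ with $|f'/f|\le\lambda$, as logistic noise does. Then $\Gamma_n(s)\ge(1-s\sqrt J)\Lambda/\lambda$ for every $n$ and $s$.
\end{prop}

\section{Discussion}\label{sec:disc}

Theorem~\ref{thm:main} is asymptotic, and convergence to \eqref{eq:intro} can be slow. For a small number of scores, we have the lower bound of Corollary~\ref{cor:lower} and the exact rule of Theorem~\ref{thm:points}, but we have not determined $\Gamma_n(s)$. The gap compares means, and we have not determined the frontier for distances between whole distributions.

Several assumptions matter. The noise constraint applies at every rate in an interval, and a school facing only two access rates solves a less constrained problem. The lowest rate is positive, so the positive results do not cover a group with no access at all. The optional scores have independent errors, and an error common to all of them, such as an effect of coaching, would not average out. Except in Theorem~\ref{thm:points}, which uses no prior on skill, we also follow Liu and Garg in taking access to be independent of skill.

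\parbold{Policy impact and future work.} In this model, a school that uses optional scores to improve its estimates necessarily rewards access, and it can compute a lower bound on that reward. It can limit the reward by counting only what exceeds a high bar. How far this helps depends on the upper tails of the score distributions, which can be studied empirically. Two theoretical questions remain. One is the frontier for correlated scores. The other is whether a Bayesian school without commitment has an equilibrium that attains the error in Theorem~\ref{thm:mse}, as the results of \citet{hkp} for finite evidence games suggest.

\appendix
\section{Proofs}

We use the Gaussian identities $M=\varphi-b\tail$, $M'=-\tail$ and $\E(\epsilon_1-b)_+^2=\tail-bM$. They give
\begin{equation}\label{eq:ids}
W=p\tail-cpM,\qquad \partial_bc=1-p\tail,\qquad \partial_bW=-2pM(1-p\tail).
\end{equation}
The hazard rate $\varphi(b)/\tail(b)$ is strictly increasing, exceeds $b$, and is asymptotic to $b$ as $b\to\infty$. Hence
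\begin{equation}\label{eq:hazard}
\tail(b+x)\le\tail(b)e^{-bx}\qquad(b,x\ge0).
\end{equation}
For $b>0$ it follows that $M\le\tail/b$ and $\E(\epsilon_1-b)_+^2\le2\tail/b^2$. Since $\tail(b)\le\frac12e^{-b^2/2}$, we obtain
\begin{equation}\label{eq:tails}
0<c(b,p)\le b+1/b,\qquad W(b,p)\le e^{-b^2/2}/b^2\qquad(b>0).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ineq}]
Let $T$ be the largest expected estimate available to the student. It depends only on $\theta$ and on her accessible scores with their labels, and it cannot decrease when another score becomes accessible. Given all of the student's characteristics, $\tilde q$ has mean $T$. Therefore $\beta(p)=\E_p[T-q]$ and $\Var_p(T-q)\le s(p)^2$. Every access pattern has positive probability, so $T$ is square integrable under each pattern.

\parbold{An identity for all estimates.} Put
\[
U=J(m-q)+\sum_iZ_i\epsilon_i,\qquad N=\sum_iZ_i.
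\]
Given $\theta$, the $Z_i$ and the accessible scores, $q$ is normal with variance $1/(J+N)$ and mean $\hat q=(Jm+\sum_iZ_it_i)/(J+N)$. Moreover, $U=(J+N)(\hat q-q)$. Conditionally on these data, $U$ thus has mean $0$ and $(T-q)U$ has mean $1$. Hence
\begin{equation}\label{eq:one}
\Cov(T-q,U)=1.
\end{equation}

\parbold{Using the option to withhold.} Let $T^{+i}$ and $T^{-i}$ be the values of $T$ when $Z_i$ is set to $1$ and to $0$. Put $D_i=T^{+i}-T^{-i}\ge0$, so that $T=T^{-i}+Z_iD_i$. The mean of $T$ is a multilinear function of the $n$ access probabilities, and differentiating it gives
\[
\beta'(p)=\sum_i\E D_i .
\]
The variable $T^{-i}-q$ is independent of $(Z_i,\epsilon_i)$, and $(D_i,\epsilon_i)$ is independent of $Z_i$. For any square-integrable function $\psi$, therefore,
\begin{equation}\label{eq:cov}
\Cov\big(T-q,Z_i\psi(\epsilon_i)\big)=p\,\E[D_i\psi(\epsilon_i)]-p^2\,\E D_i\;\E\psi(\epsilon_i).
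\end{equation}
Apply this to $\psi(x)=x$ and to $\psi(x)=(x-b)_+$. Since $D_i\ge0$ and $x\le b+(x-b)_+$,
\begin{align*}
\Cov(T-q,Z_i\epsilon_i)=p\,\E[D_i\epsilon_i]&\le pb\,\E D_i+p\,\E[D_i(\epsilon_i-b)_+]\\
&=c(b,p)\,p\,\E D_i+\Cov\big(T-q,Z_i(\epsilon_i-b)_+\big).
\end{align*}
Summing over $i$ and using \eqref{eq:one} gives
\[
1\le c(b,p)\,p\beta'(p)+\Cov\Big(T-q,\ J(m-q)+\sum_iZ_i(\epsilon_i-b)_+\Big).
\]
The second argument of this covariance is a sum of independent terms with total variance $J+nW(b,p)$. The Cauchy--Schwarz inequality gives \eqref{eq:ineq}.
\end{proof}

\begin{lem}\label{lem:calc}
Let $J\ge0$ and $p\in(0,1)$.
\begin{enumerate}
\item[(i)] The function $c(\cdot,p)$ has a unique zero $b_0(p)$, and $p\tail(b_0(p))$ increases with $p$.
\item[(ii)] On $(b_0(p),\infty)$, the function $\nu(\cdot,p)$ has a positive derivative. It increases from $(J+np\tail(b_0(p)))^{-1/2}$ to $J^{-1/2}$, which is read as $\infty$ if $J=0$.
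\item[(iii)] For $s$ strictly between these limits, the solution of $\nu(b,p)=s$ maximizes
\[
\rho(b)=\frac{1-s\sqrt{J+nW(b,p)}}{c(b,p)}
\]
over $b>b_0(p)$. At that solution, $\rho(b)=npM(b)/(J+np\tail(b))$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) By \eqref{eq:ids}, $\partial_bc\ge1-p>0$, so the zero exists and is unique. Since $c$ increases with $p$, the zero decreases with $p$.

(ii) Write $H=J+np\tail$, so that $J+nW=H-ncpM$. Using \eqref{eq:ids} and $\varphi-M(1-p\tail)=c\tail$, we find
\[
\partial_b\log\nu=\frac{np\varphi}{H}-\frac{npM(1-p\tail)}{J+nW}=\frac{np\,c\,\big[J\tail+np(\tail^2-\varphi M)\big]}{H(J+nW)}.
\]
The hazard rate is strictly increasing, so $M(b)=\int_b^\infty\tail<\tail(b)^2/\varphi(b)$. The derivative is therefore positive when $c>0$. At $b_0(p)$ we have $J+nW=H$, which gives the lower limit. As $b\to\infty$, both $W$ and $\tail$ tend to zero, which gives the upper limit for $J>0$. For $J=0$, use $W\sim2p\tail/b^2$, so that $W/\tail^2\to\infty$.

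(iii) By \eqref{eq:ids}, $\rho'=(1-p\tail)(s/\nu-1)/c^2$. By (ii), this changes sign once, from positive to negative, where $\nu=s$. At that point, $1-s\sqrt{J+nW}=1-(J+nW)/H=ncpM/H$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lower}]
Taking $p=p_-$ and $b=b_0(p_-)$ in \eqref{eq:ineq} gives $s(p_-)\ge s_{\min}$. Now suppose that $s(p)\le s$ for all $p$. Taking $b=b_s(p)$ and using Lemma~\ref{lem:calc}(iii) gives $\beta'(p)\ge nM(b)/(J+np\tail(b))$. Integrate over $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:points}]
Let $\mathbb P_0$ be the distribution of $\theta$ and the accessible scores at skill $q_0$ and access $(p_i^+)_i$. Let $\mathbb P_1$ be their distribution at skill $q_1$ and access $(p_i^-)_i$. At an accessible score $t_i=t$, the likelihood ratio is
\[
r_i(t)=\frac{p_i^-\varphi((t-q_1)/\tau_i)}{p_i^+\varphi((t-q_0)/\tau_i)},
\]
which is a positive multiple of $\exp((q_1-q_0)t/\tau_i^2)$.

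\parbold{The bars.} Given a bar $b$, call score $i$ \textit{low} if it is inaccessible or at most $b$. Let $\pi_{ij}(b)$ be the probability of this under $\mathbb P_j$. The function $r_i\pi_{i0}-\pi_{i1}$ has derivative $r_i'\pi_{i0}>0$. Its limits at $-\infty$ and $+\infty$ are $-(1-p_i^-)$ and $+\infty$, so it has a unique zero $b_i$. Divided by $p_i^-$, this function is the left side of \eqref{eq:bar} minus the right side. That difference decreases with $p_i^+$ and increases with $p_i^-$, which proves the claims about $b_i$.

\parbold{Low scores can be ignored.} Condition on score $i$ being low. At $t\le b_i$, the ratio of its conditional density under $\mathbb P_1$ to that under $\mathbb P_0$ is $r_i(t)\pi_{i0}/\pi_{i1}=r_i(t)/r_i(b_i)\le1$. So the conditional distribution under $\mathbb P_1$ is obtained from the one under $\mathbb P_0$ by deleting a score $t$ with probability $1-r_i(t)/r_i(b_i)$.

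Let $Y$ record $\theta$, which scores are low, and the values of the others. Given $Y$, the low scores are independent, with the conditional distributions just described. Take any valid policy, and let $A$ be the admission probability after the student's best response, as a function of her data. Deleting scores cannot raise $A$, so
\[
\bar A(Y):=\E_1[A\mid Y]\le\E_0[A\mid Y].
\]
Thus $\bar A$ is a test based on $Y$ with $\E_0\bar A\le\alpha$. Its power $\E_1\bar A=\E_1A$ is at least the guarantee of the policy.

\parbold{The best test based on $Y$.} In the likelihood ratio of $Y$, a low score contributes the factor $r_i(b_i)$ and any other score contributes $r_i(t_i)$. The log likelihood ratio is therefore a constant plus $q_1-q_0$ times the point total in the theorem, with all scores submitted. This total has no atoms, because $K\ge2$. By the Neyman--Pearson lemma, the stated rule has the largest power among tests based on $Y$ of size at most $\alpha$.

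Full submission is optimal under this rule, and its admission probability is nondecreasing in $q$ and in each $p_i$. Hence it is valid, and its guarantee equals its power under $\mathbb P_1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:claim}]
Constants in this proof depend only on $p_-$, $p_+$ and $C_0$, and $n$ is large. Every best response gives the same estimate as full submission, so we assume full submission. The function $h'$ is Lipschitz and lies between two positive constants. In particular, $\kappa=\min h'$ and $L=2/(p_-\kappa)$ lie between positive constants. Fix the true rate $p$, and put
\begin{gather*}
d=n^{-1/3},\qquad H=J+np\tail(b(p)),\\
\xi=J(m-q)+\sum_iZ_i(\epsilon_i-b(p))_+-npM(b(p)).
\end{gather*}
Then $H$ is of order $n$, and $\xi/H$ has mean zero and standard deviation $\nu(b(p),p)$.

Let $\mathcal E$ be the event that $|\xi|\le n^{3/5}$, that $|q-m|\le n/2$, and that
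\begin{equation}\label{eq:dkw}
\big|\#\{i:Z_i=1,\ \epsilon_i\ge v\}-np\tail(v)\big|\le\tfrac12n^{2/3}\quad\text{for all }v\in[-\infty,\infty).
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz inequality \citep{massart} says that the empirical distribution function of $n$ i.i.d.\ variables is uniformly within $z$ of the true one, except with probability at most $2e^{-2nz^2}$. We apply it to the variables that equal $\epsilon_i$ if $Z_i=1$ and $-\infty$ otherwise. Also, $\xi$ is sub-Gaussian with variance parameter $O(n)$, and $q-m$ is normal with bounded variance. So $\Pr(\mathcal E^c)$ decays faster than any power of $n$.

Work on $\mathcal E$. For a claim $(q',p')$, write
\[
x=q'-q,\qquad y=p'-p,\qquad e=x+h(p')-h(p).
\]
The claim is worth $q'+h(p')=q+h(p)+e$.

\parbold{A supported claim with $e\ge-d$ has $|x|+|y|=O(d)$.} The count check and \eqref{eq:dkw} give $y\le2d$. Since $x=e+h(p)-h(p')$, it follows that
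\begin{equation}\label{eq:xlow}
x\ge\kappa(p-p')_+-O(d).
\end{equation}
The tail check and \eqref{eq:dkw} give $p\tail(L+x)\ge p'\tail(L)-2d$. If $x>0$, then \eqref{eq:hazard} yields $pe^{-Lx}\ge p'-O(d)$. Taking logarithms gives
\begin{equation}\label{eq:xup}
Lx\le(p-p')_+/p_-+O(d),
\end{equation}
which also holds trivially if $x\le0$. Because $L\kappa=2/p_-$, inequalities \eqref{eq:xlow} and \eqref{eq:xup} force $(p-p')_+=O(d)$. They then give $|x|=O(d)$.

\parbold{The points check near the truth.} Suppose that $|x|+|y|=O(d)$. By \eqref{eq:dkw}, the function
\[
v\mapsto\sum_iZ_i(\epsilon_i-v)_+-npM(v)
\]
is $n^{2/3}$-Lipschitz. It therefore changes by $O(n^{1/3})$ between $v=b(p)$ and $v=x+b(p')$. Since $nd^2=n^{1/3}$, the left side of the points check minus its right side equals
\begin{align}
&\xi-Jx+npM(x+b(p'))-np'M(b(p'))+O(n^{1/3})\notag\\
&\qquad=\xi-Hx-nM(b(p))\,y+O(n^{1/3})\notag\\
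&\qquad=\xi-He+O(n^{1/3}).\label{eq:lin}
\end{align}
The last step uses $Hh'(p)=nM(b(p))$ and $e=x+h'(p)y+O(d^2)$.

\parbold{The best supported claim.} We have $|\xi/H|=O(n^{-2/5})=o(d)$. The two previous steps therefore show that every supported claim has $e\le\xi/H+O(n^{-2/3})$.

Conversely, take $p'=p$ and $x=\xi/H-Cn^{-2/3}$ for a large constant $C$. This claim passes the points check by \eqref{eq:lin}. It passes the other two checks by \eqref{eq:dkw}, since $n|x|=o(n^{2/3})$. The supremum in the policy is thus $q+O(1)$, so clipping has no effect, and
\[
\tilde q-q=h(p)+\xi/H+O(n^{-2/3})\quad\text{on }\mathcal E.
\]
Always $|\tilde q-q|\le n+|q-m|$, so $\tilde q-q-h(p)-\xi/H$ has $L^4$ norm $O(n)$. Its restriction to $\mathcal E^c$ then has $L^2$ norm $O(n\Pr(\mathcal E^c)^{1/4})=o(n^{-2/3})$. Its whole $L^2$ norm is therefore $O(n^{-2/3})$, which proves both claims.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kth}]
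The relation $\tail(u)=k/(np)$ gives $u\sim\ell$. Differentiating it gives $pu'=\tail(u)/\varphi(u)\sim1/\ell$.

Every best response gives the same estimate as full submission. Let $X$ be the $k$th largest accessible $\epsilon_i$, or $-\infty$ if there are fewer than $k$. For large $n$, the hazard rate is at least $\ell/2$ on $[u-\ell/4,\infty)$. So for $z\ge0$, the expected number of accessible $\epsilon_i$ above $u+z/\ell$ is at most $ke^{-z/2}$. For $0\le z\le\ell^2/4$, the expected number above $u-z/\ell$ is at least $ke^{z/2}$. The Chernoff bounds for a binomial variable give
\begin{align*}
\Pr(X>u+z/\ell)&\le\exp\big(-k(e^{-z/2}-1+z/2)\big)&&(z\ge0),\\
\Pr(X<u-z/\ell)&\le\exp\big(-k(e^{z/2}-1-z/2)\big)&&(0\le z\le\ell^2/4).
\end{align*}
Both bounds are at most $\exp(-\eta k\min(z,z^2))$ for an absolute constant $\eta>0$. Let $\mathcal E$ be the event that $u-\ell/4\le X\le n/4$ and $|q-m|\le n/4$. On $\mathcal E$, clipping has no effect, so $\tilde q-q-u+a=X-u$. Integrating the tail bounds gives $\E[(X-u)^2\mathbf 1_{\mathcal E}]=O(1/(k\ell^2))$.

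At $z=\ell^2/4$ we have $ke^{z/2}=k(n/k)^{1/4}\ge n^{1/4}$, so $\Pr(X<u-\ell/4)\le\exp(-n^{1/4}/2)$ for large $n$. The other conditions in $\mathcal E$ fail with smaller probability, by Gaussian tail bounds. Since $|\tilde q-q|\le n+|q-m|$, the contribution of $\mathcal E^c$ to the second moment decays faster than any power of $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Corollary~\ref{cor:lower} gives $G_n(s)\le\Gamma_n(s)$. For the remaining claims, it suffices to show that every subsequence has a further subsequence along which they hold. We may therefore assume that $ns^2$ either converges or tends to infinity.

\parbold{First case: $ns^2$ converges.} Since $J\le(1-\delta)s^{-2}$ and $s^{-2}\le s_{\min}^{-2}\le J+n$, we have $J\le n/\delta$. Passing to a subsequence, let $J/n\to\iota\ge0$ and $\sqrt n\,s\to\gamma$. The assumptions give
\[
\gamma\ge(1+\delta)\big(\iota+p_-\tail(b_0(p_-))\big)^{-1/2},\qquad\gamma\sqrt\iota\le1-\delta.
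\]
The equation $\nu(b,p)=s$ can be written as
\[
\frac{\sqrt{J/n+W(b,p)}}{J/n+p\tail(b)}=\sqrt n\,s.
\]
Apply Lemma~\ref{lem:calc} with $(J,n)$ replaced by $(\iota,1)$. For each $p\in[p_-,p_+]$, the limiting equation has a unique solution above $b_0(p)$, and its left side has a positive derivative there. By the implicit function theorem and compactness, the solution is a smooth function of $(J/n,\sqrt n\,s,p)$ near $\{(\iota,\gamma)\}\times[p_-,p_+]$.

Put $s'=s-n^{-3/5}$, so that $\sqrt n\,s'\to\gamma$. For large $n$, the functions $b_{s'}$ are then uniformly bounded and uniformly Lipschitz. Moreover, $G_n(s')$ and $G_n(s)$ converge to the same positive limit. By Proposition~\ref{prop:claim}, the claim policy with bar function $b_{s'}$ has noise $s'+O(n^{-2/3})\le s$ at every rate. Its gap is $G_n(s')+O(n^{-2/3})=(1+o(1))G_n(s)$.

\parbold{Second case: $R=ns^2\to\infty$.} Put $\zeta=s\sqrt J\le1-\delta$ and $b=\sqrt{2\log R}$. By \eqref{eq:tails}, $s\sqrt{J+nW(b,p)}\le\zeta+1/b$. The maximality in Lemma~\ref{lem:calc}(iii) gives, for large $n$,
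\begin{equation}\label{eq:Glow}
G_n(s)\ge\Lambda\,\frac{1-\zeta-1/b}{b+1/b}=(1-o(1))\frac{(1-\zeta)\Lambda}{\sqrt{2\log R}}.
\end{equation}

For the upper bound, take $k=\lceil s^{-2}\log R\rceil$. Since $s^2\le1/\delta$, we have $k\to\infty$ and $n/k\sim R/\log R\to\infty$. Proposition~\ref{prop:kth} therefore applies, with $\ell\sim\sqrt{2\log R}$. Let $\tilde q_k$ be the $k$th best estimate with offset $a=u(p_-)$, and use the policy
\[
\tilde q=(1-w)m+w\tilde q_k,\qquad w=1-(1-1/\ell)\zeta.
\]
It is deterministic and monotone. By the triangle inequality, its noise at every rate is at most
\[
\frac{1-w}{\sqrt J}+O\Big(\frac1{\ell\sqrt k}\Big)=s-\frac s\ell+O\Big(\frac{s}{\ell\sqrt{\log R}}\Big)\le s.
\]
Its gap is
\[
w\Big(u(p_+)-u(p_-)+O\Big(\frac1{\ell\sqrt k}\Big)\Big)=(1+o(1))\frac{(1-\zeta)\Lambda}{\sqrt{2\log R}}.
\]
Together with \eqref{eq:Glow} and $G_n(s)\le\Gamma_n(s)$, this proves both formulas.
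\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fair}]
(a) Let $\tilde q_k$ be the $k$th best estimate with $k=\lceil\log n\rceil$ and $a=u(p_-)$. By Proposition~\ref{prop:kth}, $\tilde q_k-q$ has $L^2$ norm $O(1/\ell)$ at every rate, where $\ell\sim\sqrt{2\log n}$. Obtain $\tilde q$ by adding independent centered normal noise of variance $1/\ell$. This leaves best responses unchanged and gives root mean squared error $O(\ell^{-1/2})$.

Two normal distributions of variance $1/\ell$ whose means differ by $x$ are within total variation distance $\sqrt\ell\,|x|$. So the distribution of $\tilde q$ given $(q,\theta)$ is within $\sqrt\ell\;\E_p[\,|\tilde q_k-q|\mid q,\theta]$ of $\mathcal N(q,1/\ell)$. The average of this bound is $O(\ell^{-1/2})$, and $\mathcal N(q,1/\ell)$ does not depend on $p$. The triangle inequality gives the claim.

(b) For each fixed $n$, taking $b$ large in \eqref{eq:ineq} shows that $\Gamma_n(s)>0$. So the least $n$ tends to infinity as $g\to0$, and it satisfies $\Gamma_n(s)\le g<\Gamma_{n-1}(s)$. By Theorem~\ref{thm:main}, both bounds are asymptotic to $(1-s\sqrt J)\Lambda/\sqrt{2\log n}$.
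\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mse}]
The number $\Lambda$ is bounded, and $\delta\Lambda^2/12\le\Var(\log p)\le\Lambda^2$. We use the formula $\Var X=\frac12\E(X-X')^2$, where $X'$ is an independent copy of $X$. Put $b=\sqrt{2\log(n\Lambda^2)}$.

\parbold{Lower bound.} The mean squared error is $\E[\beta(p)^2+s(p)^2]$. We may assume that it is at most $\Lambda^2/b^2$, since otherwise the bound already holds. Then $\E s(p)\le\Lambda/b$, and the assumption on the density gives
\[
\int_{p_-}^{p_+}s(p)\,\frac{dp}p\le\frac{\Lambda^2}{\delta b}.
\]
By \eqref{eq:ineq}, \eqref{eq:tails} and $\beta'\ge0$,
\[
(b+1/b)\,p\beta'(p)\ge1-s(p)\Big(\sqrt J+\frac1{\Lambda b}\Big).
\]
Integrating against $dp/p$ gives, uniformly over pairs of rates,
\[
(b+1/b)\,|\beta(p)-\beta(p')|\ge|\log p-\log p'|-o(\Lambda).
\]
Hence $\E\beta(p)^2\ge\Var\beta(p)\ge(1-o(1))\Var(\log p)/b^2$.

\parbold{Upper bound.} Use the $k$th best policy with $k=\lceil\Lambda^{-2}\log(n\Lambda^2)\rceil$ and $a=\E u(p)$. Then $k\to\infty$, $k/n\to0$ and $\ell\sim b$. Since $pu'(p)\sim1/\ell$ uniformly, $\Var u(p)\sim\Var(\log p)/b^2$. By Proposition~\ref{prop:kth}, $\tilde q-q$ differs from $u(p)-a$ by $O(1/(\ell\sqrt k))=o(\Lambda/b)$ in $L^2$. This matches the lower bound.

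\parbold{Observed rates.} Use the claim policy with the bar function equal to zero on the fixed compact interval, and subtract $h(p)$ from the estimate. The subtraction does not change best responses. By Proposition~\ref{prop:claim}, the mean squared error is $O(1/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:heavy}]
Put $\psi=-f'/f$, which has mean zero and satisfies $|\psi|\le\lambda$. Given $\theta$, the $Z_i$ and the accessible scores, the posterior density of $q$ has logarithmic derivative
\[
U=J(m-q)+\sum_iZ_i\psi(t_i-q).
\]
The density $f$ is bounded, because $f'$ is integrable. So the posterior has Gaussian or lighter tails, and integration by parts gives \eqref{eq:one} for this $U$. Equation \eqref{eq:cov} does not use normality, and it gives $\Cov(T-q,Z_i\psi(\epsilon_i))\le\lambda p\,\E D_i$. Hence $1\le\lambda p\beta'(p)+s(p)\sqrt J$. Integrate against $dp/p$.
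\end{proof}

\end{document}
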